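\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\LS}{\mathcal{L}}

\begin{document}

\title[Limit Sets of Linear Stochastic Equations]
{Classification of the Possible Almost Sure Limit Sets of Linear Equations with State--independent Gaussian Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the equation $dX=A(t)X\,dt+\sigma(t)\,dB$ in $\R^d$ with arbitrary continuous deterministic coefficients. We prove that weakening the noise by at most a fixed factor multiplies the probability of hitting any open or closed space--time set by at most a constant, which depends only on that factor and on $d$. No ellipticity, controllability or stability is assumed. It follows that if the unperturbed solutions tend to zero, then the almost sure limit set of $X$ is deterministic and is empty or star--shaped, so that $\liminf_{t\to\infty}\|X(t)\|$ is zero or infinite. For $d\geq2$ we then determine all deterministic sets which are the almost sure limit set of a continuous centred Gaussian process in $\R^d$. They are built from star--shaped sets and straight lines. Every one of them is attained, by varying $\sigma$ alone, in a single stable convolution Volterra equation, which differs from $dY=-Y\,dt+\sigma(t)\,dB$ by a memory kernel of arbitrarily small $L^1$ norm. In particular, such an equation can have $\liminf_{t\to\infty}\|X(t)\|=1$ almost surely.
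\end{abstract}

\maketitle

\section{Introduction}

This paper asks which kinds of long--run behaviour are open to a stable linear system when it is driven by noise whose intensity does not depend on the state. The basic example is the $d$--dimensional equation $x'(t)=A(t)x(t)$, together with its perturbed version
\begin{equation}\label{eq.X}
dX(t)=A(t)X(t)\,dt+\sigma(t)\,dB(t),\quad t\geq0;\quad X(0)=\xi\in\R^d.
\end{equation}
Here $B$ is a standard Brownian motion in $\R^r$, and the coefficients are deterministic and obey
\begin{equation}\label{eq.cns}
A\in C([0,\infty);\R^{d\times d}),\qquad \sigma\in C([0,\infty);\R^{d\times r}).
\end{equation}

For scalar equations with monotonically fading noise, Chan and Williams \cite{CW} identified $\sigma^2(t)\log t\to0$ as the condition for almost sure convergence to the equilibrium. Volterra equations with fading noise were treated by Appleby and Riedle \cite{AR}. Our starting point is the work of Appleby, Cheng and Rodkina \cite{ACR}, in which $A$ is a stable constant or periodic matrix and $\sigma$ is arbitrary. With $\theta_n^2=\int_n^{n+1}\|\sigma(s)\|^2\,ds$, they prove that $X$ tends to zero, is bounded without tending to zero, or is unbounded, according as
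\[
\sum_{n}\theta_n\exp\left(-\frac{\epsilon^2}{2\theta_n^2}\right)
\]
is finite for all $\epsilon>0$, for some only, or for none. They do so by reducing the problem to
\begin{equation}\label{eq.Y}
dY(t)=-Y(t)\,dt+\sigma(t)\,dB(t).
\end{equation}
This settles the size of $\limsup_{t\to\infty}\|X(t)\|$. The limit inferior is shown in \cite{ACR} to be zero when $\theta_n\to0$. For other perturbations an example is given in which it can be zero or infinite, and no general conclusion is drawn.

Both quantities can be read from the \emph{limit set}
\[
\LS(X)=\bigcap_{T>0}\overline{\{X(t):t\geq T\}},
\]
and our aim is to find all the forms that this set can take. Star--shaped limit sets are familiar from the law of the iterated logarithm; see Einmahl and Kuelbs \cite{EK}, and Carmona and K\^ono \cite{CK} for Gaussian sequences. There the process is bounded in probability. When the noise grows, however, even a return to the unit ball is a rare event, and the problem becomes one about hitting probabilities. Recurrence is understood for constant coefficients \cite{RVE} and for normalised Brownian motion \cite{DE}. For a general Markov process, hitting probabilities can be estimated by capacities \cite{FS,BPP}, but these estimates do not say how the capacity responds to a change in the noise.

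Our first main result, Theorem~\ref{theorem.compare}, supplies such a comparison. If $\tilde X$ solves \eqref{eq.X} with $\tilde\sigma$ in place of $\sigma$, and $\kappa^2\sigma\sigma^T\leq\tilde\sigma\tilde\sigma^T\leq\sigma\sigma^T$ for some $\kappa\in(0,1)$, then
\begin{equation}\label{eq.introcompare}
\Pb[\tilde X\text{ hits }U]\leq C(d,\kappa)\,\Pb[X\text{ hits }U]
\end{equation}
for every open or closed space--time set $U$. The constant does not depend on $A$, on $\sigma$ or on the time horizon. The closest earlier results that we know of are due to Lanconelli \cite{Lan}; see the account in \cite[Section 1.1]{LTU}. He proved that the capacities of the heat operators $a\Delta-\partial_t$ are equivalent, and that a boundary point which is regular for one value of $a$ is regular for all larger values. For degenerate operators with constant coefficients obeying Kalman's condition, a Wiener criterion has recently been obtained by Garofalo \cite{Gar}. In \eqref{eq.introcompare} the rank, directions and size of the noise may all vary without restriction.

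It follows that if the solutions of $x'=A(t)x$ tend to zero, however slowly or non--uniformly, then $\LS(X)$ is either empty or star--shaped (Theorem~\ref{theorem.sde}). Thus the two alternatives seen in the example of \cite{ACR} are the only ones. Moreover, which of them holds is unaffected when $\sigma\sigma^T$ is replaced by a comparable matrix function.

One might suppose that this is a consequence of linearity and normality alone. We show that it is not. Theorem~\ref{theorem.gauss} states that a deterministic limit set of a continuous centred Gaussian process in $\R^d$ is star--shaped, or a union of straight lines, or a certain combination of the two. Theorem~\ref{theorem.volterra} shows that for $d\geq2$ every closed symmetric set of these types occurs once a suitable, arbitrarily small, memory term is added to \eqref{eq.Y}. For instance, the solution may return for ever to every neighbourhood of every point outside the unit ball, while having no limit point inside it.

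The proof of \eqref{eq.introcompare} rests on a maximal inequality for dilated conditional expectations, which we establish by induction on the number of slowly decorrelating directions. It borrows three general ideas: Rota's double use of Doob's inequality \cite{Rota}, Stein's comparison of maximal functions through square functions \cite{Stein}, and the forward and backward martingales of Lyons and Zheng \cite{LZ}. It was also suggested by Pierre's variational description of parabolic capacity \cite{Pierre}. The examples with memory come from a theorem of Davies \cite{Davies} on covering plane sets by lines. Our results say which behaviours are possible; we do not give a test on $\sigma$ which selects among them.

The main results are stated in Section 2, and those for equations with memory in Section 3. Section 4 contains the maximal inequality, and the remaining proofs occupy Sections 5--7.

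\section{Discussion and Statement of Main Results}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the associated matrix norm, and $e_1,\ldots,e_d$ for the standard basis of $\R^d$. Inequalities between symmetric matrices are meant in the sense of quadratic forms. The norm and inner product of an $L^2$ space are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. The standard Gaussian measure on $\R^m$ is $\gamma_m$, and $\ast$ denotes convolution on $[0,\infty)$. The matrix $\Psi$ solves $\Psi'(t)=A(t)\Psi(t)$, $\Psi(0)=I_d$.

A process $X$ \emph{hits} $U\subseteq[0,\infty)\times\R^d$ if $(t,X(t))\in U$ for some $t\geq0$. A set $L\subseteq\R^d$ is \emph{symmetric} if $L=-L$. It is \emph{star--shaped} if it is nonempty and contains the segment $[0,x]$ whenever it contains $x$. It is \emph{ruled} if it is a union of full straight lines, which need not pass through the origin. The empty set is ruled.

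\subsection{Main results}
We begin with the comparison of hitting probabilities.

\begin{theorem}\label{theorem.compare}
For every $d\geq1$ and $\kappa\in(0,1)$ there is a constant $C(d,\kappa)<+\infty$ with the following property. Suppose that $A$, $\sigma$ and $\tilde\sigma$ obey \eqref{eq.cns} and
\begin{equation}\label{eq.order}
\kappa^2\sigma(t)\sigma(t)^T\leq\tilde\sigma(t)\tilde\sigma(t)^T\leq\sigma(t)\sigma(t)^T,\quad t\geq0.
\end{equation}
Let $X$ and $\tilde X$ be the solutions of \eqref{eq.X} with diffusion coefficients $\sigma$ and $\tilde\sigma$ and the same initial value. Then for every open or closed set $U\subseteq[0,\infty)\times\R^d$,
\[
\Pb[\tilde X\text{ hits }U]\leq C(d,\kappa)\,\Pb[X\text{ hits }U].
\]
\end{theorem}

The roles of $X$ and $\tilde X$ cannot be exchanged, as the tails of a single normal random variable show. By Blumenthal's zero--one law, the theorem implies that if $\tilde X$ almost surely meets $U$ at arbitrarily small positive times, then so does $X$. This is the probabilistic form of Lanconelli's monotonicity theorem, now for every equation \eqref{eq.X}. At the other end of the time axis we obtain the following classification.

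\begin{theorem}\label{theorem.sde}
Suppose that $A$ and $\sigma$ obey \eqref{eq.cns}, and that $\Psi(t)\to0$ as $t\to\infty$. Let $X$ be the solution of \eqref{eq.X}.
\begin{itemize}
\item[(A)] There is a deterministic closed symmetric set $L_\sigma$, independent of $\xi$, such that $\LS(X)=L_\sigma$ a.s. This set is empty or star--shaped. In particular, either
\[
\lim_{t\to\infty}\|X(t)\|=+\infty\quad\text{a.s.},\qquad\text{or}\qquad\liminf_{t\to\infty}\|X(t)\|=0\quad\text{a.s.}
\]
\item[(B)] If $\tilde\sigma$ is continuous and $c_1^2\sigma\sigma^T\leq\tilde\sigma\tilde\sigma^T\leq c_2^2\sigma\sigma^T$ on $[0,\infty)$ for constants $0<c_1\leq c_2$, then
\[
c_1L_\sigma\subseteq L_{\tilde\sigma}\subseteq c_2L_\sigma.
\]
\item[(C)] Conversely, let $A=-I_d$. Every closed symmetric star--shaped set is $L_\sigma$ for some continuous $\sigma$. If $d\geq2$, so is the empty set.
\end{itemize}
\end{theorem}

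Part (C) is elementary, and is included to show that part (A) cannot be sharpened.

Since no uniformity is asked of $\Psi$, the theorem also covers normalised solutions. If $g$ is a positive $C^1$ function with $\Psi(t)/g(t)\to0$, then $X/g$ solves an equation to which the theorem applies. Hence $\liminf_{t\to\infty}\|X(t)\|/g(t)$ is zero or infinite, however irregular $g$ may be. By contrast, a genuinely infinite--dimensional Brownian motion in Hilbert space can be normalised to have a finite positive limit inferior \cite{KBE,Cox}.

\begin{example}
Let $d\geq3$, $A=-I_d$ and $\sigma(t)=(1+t)^\alpha I_d$. It is shown in \cite{ACR}, by means of Bessel processes, that $\|X(t)\|\to\infty$ a.s. if $\alpha>1/(d-2)$, and that $\liminf_{t\to\infty}\|X(t)\|=0$ a.s. if $0\leq\alpha<1/(d-2)$. By part (B), the same holds whenever the eigenvalues of $(1+t)^{-2\alpha}\sigma(t)\sigma(t)^T$ stay between two positive constants.
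\end{example}

\section{Gaussian Processes and Equations with Memory}

A linear equation with deterministic coefficients and additive Gaussian noise has a Gaussian solution, even when it contains delays or the noise is coloured. The next result restricts the deterministic limit sets of all such solutions, once they are centred.

\begin{theorem}\label{theorem.gauss}
Let $X$ be a centred Gaussian process in $\R^d$ with continuous paths, and let $\Gamma(t)$ be the covariance matrix of $X(t)$. Suppose that $\LS(X)=L$ a.s. for a deterministic set $L$. Then $L$ is closed and symmetric, and the following holds.
\begin{itemize}
\item[(A)] If $\|\Gamma\|$ is bounded, then $L$ is star--shaped.
\item[(B)] If $\|\Gamma(t)\|\to\infty$ as $t\to\infty$, then $L$ is ruled.
\item[(C)] Otherwise, $L$ is the union of a ruled set and a star--shaped set, and the latter contains a line through the origin.
\end{itemize}
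If the largest eigenvalue of $I_d+\Gamma(t)$ is at most a fixed multiple of the smallest for all $t$, then $L$ is empty or star--shaped.
\end{theorem}

The last assertion covers scalar processes, and processes with independent identically distributed components. Call a closed symmetric set \emph{admissible} if it has one of the three forms in (A)--(C). We realise all admissible sets with the equation
\begin{equation}\label{eq.volterra}
dX(t)=\left(-X(t)+\int_0^tk(t-s)X(s)\,ds\right)dt+\sigma(t)\,dB(t),\quad X(0)=\xi\in\R^d,
\end{equation}
in which $k$ is a scalar function and $B$ is a scalar Brownian motion.

\begin{theorem}\label{theorem.volterra}
For every $\epsilon>0$ there is a smooth, exponentially decaying $k:[0,\infty)\to\R$ with $\int_0^\infty|k(t)|\,dt<\epsilon$ and the following properties.
\begin{itemize}
\item[(A)] If $\sigma=0$, then every solution of \eqref{eq.volterra} vanishes after a fixed finite time.
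\item[(B)] For every $d\geq2$ and every admissible $L\subseteq\R^d$, there is $\sigma\in C([0,\infty);\R^{d\times1})$ such that the solution of \eqref{eq.volterra} obeys $\LS(X)=L$ a.s. for each $\xi\in\R^d$.
\end{itemize}
\end{theorem}

Taking $\xi=0$, we see that \emph{for $d\geq2$, a subset of $\R^d$ is the almost sure limit set of a continuous centred Gaussian process if and only if it is admissible.}

\begin{example}
For $d\geq2$ the set $\{x:\|x\|\geq1\}$ is ruled. Hence there is a $\sigma$ for which all solutions of \eqref{eq.volterra} obey
\[
\liminf_{t\to\infty}\|X(t)\|=1,\quad\text{a.s.}
\]
So Theorem~\ref{theorem.sde} fails for equations with memory, and its proof shows that Theorem~\ref{theorem.compare} then fails too, with any constant. A symmetric pair of parallel lines is also a limit set, as is a centred hyperboloid of one sheet in $\R^3$. But if the two parallel lines are joined by a segment through the origin, the resulting set is not admissible.
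\end{example}

\section{A Key Theorem}

In this section a \emph{subspace} is a finite--dimensional subspace of a fixed Hilbert space of centred, jointly normal random variables. We write $E_S$ for conditional expectation given the variables in $S$. On the Gaussian space itself, $E_S$ is the orthogonal projection onto $S$. We use the standard action of such conditional expectations on Hermite polynomials \cite[Chapter 4]{Janson}.

Fix $\kappa\in(0,1)$. Let $Z=(Z_1,\ldots,Z_m)$ be an orthonormal basis of $S$. For $F\in L^2(\Pb)$, write $E_SF=f(Z)$ and define
\[
\Theta_SF=f(\kappa Z).
\]
This does not depend on the basis. The operator $\Theta_S$ is linear and preserves order. The law of $\kappa Z$ has density at most $\kappa^{-m}$ with respect to $\gamma_m$, so
\begin{equation}\label{eq.Thetabound}
\|\Theta_SF\|_2\leq\kappa^{-m/2}\|F\|_2.
\end{equation}
It is also clear from the definition that
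\begin{equation}\label{eq.Thetaconsistent}
\Theta_HF=\Theta_SF\quad\text{if $S\subseteq H$ and $E_HF=E_SF$}.
\end{equation}

A sequence of subspaces $H_1,\ldots,H_n$ is \emph{Markov} if, for each $t$, the families $H_1,\ldots,H_t$ and $H_t,\ldots,H_n$ are conditionally independent given $H_t$.

\begin{theorem}\label{theorem.key}
There is a constant $C$, depending only on $d$ and $\kappa$, such that for every Markov sequence $H_1,\ldots,H_n$ of subspaces of dimension at most $d$,
\begin{equation}\label{eq.key}
\Bigl\|\max_{1\leq t\leq n}|\Theta_{H_t}F|\Bigr\|_2\leq C\|F\|_2,\quad F\in L^2(\Pb).
\end{equation}
\end{theorem}

Throughout the section, $C$ denotes a constant which depends only on $d$ and $\kappa$ and may change from line to line.

\subsection{Proof of Theorem~\ref{theorem.key}: preliminary estimates}
For a Markov sequence put $E_t=E_{H_t}$ and $E_{[s,t]}=E_{H_s+\cdots+H_t}$. Given integers $1\leq a_1<\cdots<a_p\leq n$, define for $j<p$
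\[
\Pi_j=E_{[a_j,a_{j+1}]},\qquad
\delta_j(F)^2=\|(\Pi_j-E_{a_j})F\|_2^2+\|(\Pi_j-E_{a_{j+1}})F\|_2^2.
\]

\begin{lemma}\label{lemma.markov}
Let $H_1,\ldots,H_n$ be a Markov sequence and $F,G\in L^2(\Pb)$.
\begin{itemize}
\item[(a)] $\|\max_t|E_tF|\|_2\leq4\|F\|_2$.
\item[(b)] $\sum_{j<p}\delta_j(F)^2\leq\|(E_{[1,n]}-E_1)F\|_2^2+\|(E_{[1,n]}-E_n)F\|_2^2\leq2\|F\|_2^2$.
\item[(c)] If $0\leq G_1\leq\cdots\leq G_{p-1}\leq G$ and $G_j=E_{[1,a_j]}G_j$ for each $j$, then $\sum_{j<p}\delta_j(G_j)^2\leq8\|G\|_2^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The Markov property gives $E_t=E_{[1,t]}E_{[t,n]}$. Hence
\[
\max_t|E_tF|\leq\max_tE_{[1,t]}\Bigl(\max_s|E_{[s,n]}F|\Bigr),
\]
and (a) follows from two applications of Doob's inequality.

An element of the range of the projection $\Pi_j-E_{a_j}$ is fixed by $E_{[1,a_{j+1}]}$, and by the Markov property it is annihilated by $E_{[1,a_j]}$. These ranges are therefore mutually orthogonal, and they lie in the range of $E_{[1,n]}-E_1$. Bessel's inequality and the same argument in reversed time give (b).

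For (c), put $G_0=0$, $U_j=E_{a_j}G_j$ and $V_j=E_{a_j}G_{j-1}$. The Markov property gives $\Pi_jG_j=U_j$, so $\delta_j(G_j)^2=\|U_j\|_2^2-\|V_{j+1}\|_2^2$. As $V_1=0$,
\begin{align*}
\sum_{j<p}\delta_j(G_j)^2&\leq\sum_{j<p}\bigl(\|U_j\|_2^2-\|V_j\|_2^2\bigr)=\sum_{j<p}\langle U_j+V_j,G_j-G_{j-1}\rangle\\
&\leq2\bigl\langle\max_tE_tG,G\bigr\rangle\leq8\|G\|_2^2.\qedhere
\end{align*}
\end{proof}

The next lemma shows that $\Theta_S-\Theta_{S'}$, regarded as a bilinear form, is small in \emph{both} of its arguments. For subspaces $S,S'$ of the same dimension $m\geq1$, define
\begin{gather*}
\alpha(S,S')=\max\{\|Z-E_{S'}Z\|_2:Z\in S,\ \|Z\|_2=1\},\\
\Delta_{S,S'}(F)^2=\|(E_{S+S'}-E_S)F\|_2^2+\|(E_{S+S'}-E_{S'})F\|_2^2.
\end{gather*}

\begin{lemma}\label{lemma.two}
Let $\dim S=\dim S'=m$, where $1\leq m\leq d$. Put $\alpha=\alpha(S,S')$ and $[F]=\Delta_{S,S'}(F)+\alpha\|F\|_2$. Then
\[
|\langle G,(\Theta_S-\Theta_{S'})F\rangle|\leq C\,[G]\,[F],\quad F,G\in L^2(\Pb).
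\]
\end{lemma}

\begin{proof}
We may assume $\alpha>0$, as otherwise $S=S'$. By the singular value decomposition, $S$ and $S'$ have orthonormal bases $Z$ and $Z'$ with $\Eb[Z_iZ_i']=\lambda_i\in[0,1]$ and $\Eb[Z_iZ_j']=0$ for $i\neq j$. Note that $1-\lambda_i\leq1-\lambda_i^2\leq\alpha^2$. Let $T$ be the operator on $L^2(\gamma_m)$ which multiplies the Hermite polynomial of multi--index $\nu$ by $\lambda^\nu=\prod_i\lambda_i^{\nu_i}$. Then $E_S\phi(Z')=(T\phi)(Z)$ and $E_{S'}\phi(Z)=(T\phi)(Z')$. Put
\[
W=I-T+\alpha^2I,\qquad\|\phi\|_{\pm}=\|W^{\pm1/2}\phi\|_2.
\]
Write $E_SF=f(Z)$ and $E_{S'}F=f'(Z')$, where the prime is only a label. We first show that
\begin{equation}\label{eq.fbounds}
\|f\|_++\|f'\|_++\|f-f'\|_-\leq C[F].
\end{equation}
For $\phi\in L^2(\gamma_m)$, the variable $\phi(Z')-(T\phi)(Z)$ is in the range of $E_{S+S'}-E_S$. Its squared norm is $\langle\phi,(I-T^2)\phi\rangle\leq2\|\phi\|_+^2$, and its inner product with $F$ is $\langle f'-Tf,\phi\rangle$. Hence $\|f'-Tf\|_-\leq\sqrt2[F]$. In the same way $\|f-Tf'\|_-\leq\sqrt2[F]$. The difference of these two functions is $(I+T)(f'-f)$, and $T\geq0$ commutes with $W$, so $\|f-f'\|_-\leq2\sqrt2[F]$. Finally,
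\[
Wf=(f'-Tf)+(f-f')+\alpha^2f,\qquad\|\alpha^2f\|_-\leq\alpha\|f\|_2\leq[F].
\]
This bounds $\|f\|_+=\|Wf\|_-$. The bound for $f'$ is symmetric, and \eqref{eq.fbounds} follows.

Let $(D\phi)(z)=\phi(\kappa z)$. This is a bounded operator on $L^2(\gamma_m)$, with adjoint
\[
(D^\ast\phi)(z)=\kappa^{-m}\phi(z/\kappa)\exp\bigl(-(\kappa^{-2}-1)\|z\|^2/2\bigr).
\]
We claim that
\begin{equation}\label{eq.Dbounds}
\|D\phi\|_++\|D^\ast\phi\|_+\leq C\|\phi\|_+.
\end{equation}
Consider the form $\mathcal{Q}(\phi)=\sum_i(1-\lambda_i)\|\partial_i\phi\|_2^2+\alpha^2\|\phi\|_2^2$ on the Sobolev space $H^1(\gamma_m)$. It is diagonal in the Hermite basis, with eigenvalues $q_\nu=s_\nu+\alpha^2$, where $s_\nu=\sum_i(1-\lambda_i)\nu_i$. Since
\[
1-e^{-s_\nu}\leq1-\lambda^\nu\leq\min(1,s_\nu)
\]
and $\alpha\leq1$, the eigenvalues of $W$ are comparable with $q_\nu/(1+q_\nu)$, with absolute constants. Therefore $\|\phi\|_+^2$ is comparable with
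\[
\inf\{\|\phi_0\|_2^2+\mathcal{Q}(\phi_1):\phi=\phi_0+\phi_1\}.
\]
To prove \eqref{eq.Dbounds} it thus suffices to show that $\mathcal{Q}(D\phi)+\mathcal{Q}(D^\ast\phi)\leq C\mathcal{Q}(\phi)$. We have
\[
\partial_iD\phi=\kappa D\partial_i\phi,\qquad
\partial_iD^\ast\phi=\kappa^{-1}D^\ast\partial_i\phi-(\kappa^{-2}-1)z_iD^\ast\phi,
\]
and the substitution $z=\kappa y$ gives
\[
\|z_iD^\ast\phi\|_2^2=\kappa^{2-m}\int y_i^2e^{-(1-\kappa^2)\|y\|^2/2}\phi(y)^2\,\gamma_m(dy)\leq C\|\phi\|_2^2.
\]
As $1-\lambda_i\leq\alpha^2$, this proves \eqref{eq.Dbounds}.

Define $g,g'$ from $G$ as $f,f'$ were defined from $F$. Then
\[
\langle G,(\Theta_S-\Theta_{S'})F\rangle=\langle g,Df\rangle-\langle g',Df'\rangle=\langle g-g',Df\rangle+\langle D^\ast g',f-f'\rangle.
\]
The modulus of this is at most $\|g-g'\|_-\|Df\|_++\|D^\ast g'\|_+\|f-f'\|_-$. Now apply \eqref{eq.Dbounds} and \eqref{eq.fbounds}.
\end{proof}

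\subsection{Organisation of the proof of Theorem~\ref{theorem.key}}
For $s<t$ let $\lambda_1(s,t)\geq\lambda_2(s,t)\geq\cdots$ be the singular values of $E_s:H_t\to H_s$, continued by zeros. Thus $\lambda_{d+1}(s,t)=0$. Put $\lambda_0(s,t)=1$. For $0\leq m\leq d+1$ consider the following statement.
\begin{itemize}
\item[$(\mathrm{P}_m)$] There are $\epsilon_m\in(0,1)$ and $C$, depending only on $d$ and $\kappa$, such that \eqref{eq.key} holds for every Markov sequence of subspaces of dimension at most $d$ for which $n=1$ or $\lambda_m(1,n)^2\geq1-\epsilon_m$.
\end{itemize}
Statement $(\mathrm{P}_{d+1})$, with $\epsilon_{d+1}=1/2$, concerns only the case $n=1$, and is \eqref{eq.Thetabound}. Statement $(\mathrm{P}_0)$ is the theorem. We fix $m\leq d$, assume $(\mathrm{P}_{m+1})$, and prove $(\mathrm{P}_m)$. The number $\epsilon_m$ will be chosen in Section~\ref{sec.angles}.

We cut time into blocks to which $(\mathrm{P}_{m+1})$ applies, and select in each $H_t$ a slowly decorrelating subspace $S_t$ of dimension $m$. Replacing $H_t$ by $S_t$ causes errors which are square summable over the blocks. The maximal inequality for the $S_t$ then follows from summation by parts and Lemma~\ref{lemma.two}.

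\subsection{The slow subspaces}
Let $H_1,\ldots,H_n$ be as in $(\mathrm{P}_m)$. Put $a_1=1$, and let $a_{j+1}$ be the first $t>a_j$ with $\lambda_{m+1}(a_j,t)^2<1-\epsilon_{m+1}$, for as long as there is one. Let $a_p$ be the last index obtained, and put
\[
J_j=\{a_j,\ldots,a_{j+1}-1\}\quad(j<p),\qquad J_p=\{a_p,\ldots,n\}.
\]
By construction, $(\mathrm{P}_{m+1})$ applies to $(H_t)_{t\in J_j}$ for every $j$. This disposes of $J_p$. We may therefore assume that $p\geq2$, and consider only $t\leq n':=a_p-1$.

Fix $j<p$ and write $a=a_j$, $b=a_{j+1}$. Choose an orthonormal basis $Z_1,Z_2,\ldots$ of $H_b$ with $E_bE_aZ_i=\lambda_i(a,b)^2Z_i$. It has at least $m$ elements, because $E_1=E_1E_b$ on $H_n$ and $\lambda_m(1,n)>0$. Define
\[
N_j=\operatorname{span}(Z_1,\ldots,Z_m),\qquad S_t=E_tN_j\subseteq H_t\quad(t\in J_j),\qquad F_j=(\Pi_j-E_{N_j})F.
\]
Let $\zeta=(Z_1,\ldots,Z_m)$. The vectors $E_t\zeta=E_{[1,t]}\zeta$, $t\in J_j$, form a Gaussian martingale, so they have independent increments. Hence $(S_t)_{t\in J_j}$ is a Markov sequence. Also $\zeta-E_t\zeta$ is independent of $H_t$, so $E_tE_{N_j}F$ is a function of $E_t\zeta$. That is, $E_tE_{N_j}=E_{S_t}E_{N_j}$. Since $E_t\Pi_j=E_t$, this and \eqref{eq.Thetaconsistent} give, for $t\in J_j$,
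\begin{equation}\label{eq.replace}
(E_t-E_{S_t})F=(E_t-E_{S_t})F_j,\qquad(\Theta_{H_t}-\Theta_{S_t})F=(\Theta_{H_t}-\Theta_{S_t})F_j.
\end{equation}

We next show that, with a constant which depends only on $\epsilon_{m+1}$,
\begin{equation}\label{eq.gap}
\|F_j\|_2+\|(\Pi_j-E_{S_t})F\|_2\leq C\delta_j(F),\quad t\in J_j.
\end{equation}
The Hermite polynomials in $Z_1,Z_2,\ldots$ are eigenfunctions of $E_bE_a$, with eigenvalues $\prod_i\lambda_i(a,b)^{2\nu_i}$. For those which involve some $Z_i$ with $i>m$, the eigenvalue is less than $1-\epsilon_{m+1}$. Hence $g=E_bF$ obeys
\[
\epsilon_{m+1}\|g-E_{N_j}g\|_2^2\leq\|g-E_ag\|_2^2\leq\|g-E_aF\|_2^2\leq2\delta_j(F)^2.
\]
As $F_j=(\Pi_j-E_b)F+(g-E_{N_j}g)$, the bound on $F_j$ follows. Next, the identity
\[
\Pi_j-E_t=(\Pi_j-E_{[a,t]})+E_{[a,t]}(\Pi_j-E_{[t,b]})
\]
shows that $\|(\Pi_j-E_t)F\|_2\leq2\delta_j(F)$. Since $E_tE_{N_j}F$ is in the range of $E_{S_t}$,
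\[
\|(\Pi_j-E_{S_t})F\|_2\leq\|\Pi_jF-E_tE_{N_j}F\|_2\leq\|(\Pi_j-E_t)F\|_2+\|F_j\|_2,
\]
which completes the proof of \eqref{eq.gap}.

By \eqref{eq.gap} and Lemma~\ref{lemma.markov}(b),
\begin{equation}\label{eq.Fjsum}
\sum_{j<p}\|F_j\|_2^2\leq C\|F\|_2^2.
\end{equation}
The first identity in \eqref{eq.replace} gives
\[
\max_{t\leq n'}|E_{S_t}F|\leq\max_t|E_tF|+\Bigl(\sum_{j<p}\max_{t\in J_j}|(E_t-E_{S_t})F_j|^2\Bigr)^{1/2}.
\]
Apply Lemma~\ref{lemma.markov}(a) to $(H_t)$ and to each $(S_t)_{t\in J_j}$, and use \eqref{eq.Fjsum}. This yields
\begin{equation}\label{eq.ESmax}
\Bigl\|\max_{t\leq n'}|E_{S_t}F|\Bigr\|_2\leq C\|F\|_2.
\end{equation}

\subsection{The angles between the slow subspaces}\label{sec.angles}
Our goal in this subsection and the next is to prove
\begin{equation}\label{eq.slowmax}
\Bigl\|\max_{t\leq n'}|\Theta_{S_t}F|\Bigr\|_2\leq C\|F\|_2.
\end{equation}
If $m=0$, then $\Theta_{S_t}F=\Eb[F]$, so this is trivial and we may take $\epsilon_0=1/2$. Let $m\geq1$.

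For $t<n'$ write $\Delta_t=\Delta_{S_t,S_{t+1}}$; its definition does not require the dimensions to agree. With the convention $\delta_p=0$, we have
\begin{equation}\label{eq.blocksquare}
\sum_{t\in J_j,\ t<n'}\Delta_t(F)^2\leq C\bigl(\delta_j(F)^2+\delta_{j+1}(F)^2\bigr),\quad j<p.
\end{equation}
Indeed, by Lemma~\ref{lemma.markov}(b) for $(S_t)_{t\in J_j}$, the terms with $t<b-1$ have sum at most $\|(\Pi_j-E_{S_a})F\|_2^2+\|(\Pi_j-E_{S_{b-1}})F\|_2^2$. The term $t=b-1$ occurs only if $j+1<p$. As $S_{b-1}+S_b\subseteq H_a+\cdots+H_b$ and $S_b\subseteq H_b$, it obeys
\[
\Delta_{b-1}(F)\leq\|(\Pi_j-E_{S_{b-1}})F\|_2+\|(\Pi_j-E_b)F\|_2+\|(\Pi_{j+1}-E_{S_b})F\|_2.
\]
Thus \eqref{eq.blocksquare} follows from \eqref{eq.gap}. Summing over $j$, we get
\begin{equation}\label{eq.square}
\sum_{t<n'}\Delta_t(F)^2\leq C\|F\|_2^2.
\end{equation}

We now use the hypothesis of $(\mathrm{P}_m)$. It provides an $m$--dimensional subspace $\Sigma\subseteq H_n$ whose unit vectors $Z$ obey $\|E_1Z\|_2^2\geq1-\epsilon_m$. Since $E_1Z=E_1E_tZ$, we have $\|Z-E_tZ\|_2^2\leq\epsilon_m$ for every $t$. Hence $\|Z-\Pi_jZ\|_2^2\leq\epsilon_m$ and $\delta_j(Z)^2\leq2\epsilon_m$. By \eqref{eq.gap},
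\[
\|Z-E_{S_t}Z\|_2\leq C\sqrt{\epsilon_m},\quad t\leq n',
\]
where $C$ depends only on $\epsilon_{m+1}$. Choose $\epsilon_m$ so that the righthand side is at most $1/2$. As $\dim S_t\leq m$, the map $E_{S_t}:\Sigma\to S_t$ is then bijective, and its inverse has norm at most $2$. In particular $\dim S_t=m$. For $Z\in\Sigma$,
\[
\|(I-E_{S_{t+1}})E_{S_t}Z\|_2\leq\|E_{S_t}Z-E_{S_{t+1}}Z\|_2\leq\sqrt2\Delta_t(Z).
\]
Therefore $\alpha_t:=\alpha(S_t,S_{t+1})$ obeys $\alpha_t^2\leq8\sum_Z\Delta_t(Z)^2$, where $Z$ runs through an orthonormal basis of $\Sigma$. By \eqref{eq.square},
\begin{equation}\label{eq.angles}
\sum_{t<n'}\alpha_t^2\leq C.
\end{equation}

\subsection{Proof of \eqref{eq.slowmax}}
We may take $F\geq0$. Let $\phi=\max_{t\leq n'}\Theta_{S_t}F$, and let $\tau$ be the first index at which the maximum is attained. Put
\[
h_t=E_{S_t}(\phi1_{\{\tau=t\}})\geq0,\qquad G_t=\sum_{s\leq t}h_s,\qquad G=G_{n'}.
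\]
By \eqref{eq.ESmax}, $\|G\|_2^2=\sum_t\langle\phi1_{\{\tau=t\}},E_{S_t}G\rangle\leq C\|\phi\|_2\|G\|_2$, so $\|G\|_2\leq C\|\phi\|_2$. We claim that
\begin{equation}\label{eq.Gsquare}
\sum_{t<n'}\Delta_t(G_t)^2\leq C\|G\|_2^2.
\end{equation}
Let $G^j=G_{a_j-1}$, with $G^1=0$, and $R_j=G^{j+1}-G^j\geq0$. By positivity, $\sum_j\|R_j\|_2^2\leq\|G\|_2^2$. For $t\in J_j$ write $G_t=G^j+(G_t-G^j)$. Lemma~\ref{lemma.markov}(c) for the Markov sequence $(S_t)_{t\in J_j}$, with the trivial bound for the last index of the block, gives
\[
\sum_{t\in J_j,\ t<n'}\Delta_t(G_t-G^j)^2\leq10\|R_j\|_2^2.
\]
By \eqref{eq.blocksquare} and the inequality $\delta_{j+1}(G^j)\leq\delta_{j+1}(G^{j+1})+\sqrt2\|R_j\|_2$,
\[
\sum_{t\in J_j,\ t<n'}\Delta_t(G^j)^2\leq C\bigl(\delta_j(G^j)^2+\delta_{j+1}(G^{j+1})^2+\|R_j\|_2^2\bigr).
\]
Summing over $j$ and using Lemma~\ref{lemma.markov}(c) for $(H_t)$ proves \eqref{eq.Gsquare}.

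Summation by parts now gives
\[
\|\phi\|_2^2=\sum_{t\leq n'}\langle h_t,\Theta_{S_t}F\rangle=\langle G,\Theta_{S_{n'}}F\rangle+\sum_{t<n'}\langle G_t,(\Theta_{S_t}-\Theta_{S_{t+1}})F\rangle.
\]
By Lemma~\ref{lemma.two}, and as $0\leq G_t\leq G$, the last sum is at most
\[
C\sum_{t<n'}\bigl(\Delta_t(G_t)+\alpha_t\|G\|_2\bigr)\bigl(\Delta_t(F)+\alpha_t\|F\|_2\bigr).
\]
The Cauchy--Schwarz inequality, with \eqref{eq.Thetabound}, \eqref{eq.square}, \eqref{eq.angles} and \eqref{eq.Gsquare}, yields $\|\phi\|_2^2\leq C\|G\|_2\|F\|_2\leq C\|\phi\|_2\|F\|_2$. This proves \eqref{eq.slowmax}.

\subsection{Completion of the induction}
By the second identity in \eqref{eq.replace},
\[
\max_{t\leq n'}|\Theta_{H_t}F|\leq\max_{t\leq n'}|\Theta_{S_t}F|+\Bigl(\sum_{j<p}\max_{t\in J_j}|\Theta_{H_t}F_j-\Theta_{S_t}F_j|^2\Bigr)^{1/2}.
\]
Apply $(\mathrm{P}_{m+1})$ and \eqref{eq.slowmax} to the function $F_j$. They show that the $j$--th summand has expectation at most $C\|F_j\|_2^2$. Now \eqref{eq.slowmax} and \eqref{eq.Fjsum} give $(\mathrm{P}_m)$, and Theorem~\ref{theorem.key} is proved.\qed

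\section{Proofs of Theorem~\ref{theorem.compare} and Parts (A) and (B) of Theorem~\ref{theorem.sde}}

\subsection{Proof of Theorem~\ref{theorem.compare}}
By \eqref{eq.order}, the continuous matrix functions
\[
Q_0=\frac{\tilde\sigma\tilde\sigma^T-\kappa^2\sigma\sigma^T}{1-\kappa^2},\qquad Q_1=\frac{\sigma\sigma^T-\tilde\sigma\tilde\sigma^T}{1-\kappa^2}
\]
are positive semidefinite. They obey $Q_0+Q_1=\sigma\sigma^T$ and $Q_0+\kappa^2Q_1=\tilde\sigma\tilde\sigma^T$. Let $X^0$ and $X^1$ be independent solutions of \eqref{eq.X} with diffusion coefficients $Q_0^{1/2}$ and $Q_1^{1/2}$ and initial values $\xi$ and $0$. Then $X$ has the law of $X^0+X^1$, and $\tilde X$ has the law of $X^0+\kappa X^1$.

Take times $t_1<\cdots<t_n$ and Borel sets $U_1,\ldots,U_n\subseteq\R^d$. The spaces $H_i$ spanned by the components of $X^1(t_i)$ form a Markov sequence. Let $F$ be the indicator of the event that $X^1(t_i)\in U_i$ for some $i$. Then
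\[
\Theta_{H_i}F\geq\Theta_{H_i}1_{\{X^1(t_i)\in U_i\}}=1_{\{\kappa X^1(t_i)\in U_i\}}.
\]
With $C$ as in Theorem~\ref{theorem.key}, it follows that
\[
\Pb[\kappa X^1(t_i)\in U_i\text{ for some }i]\leq C^2\,\Pb[X^1(t_i)\in U_i\text{ for some }i].
\]
Apply this conditionally on $X^0$, to the sets $U_i-X^0(t_i)$. We obtain the inequality of the theorem for every finite set of times.

A continuous path which hits an open set does so at a rational time, so the inequality holds for open $U$. A continuous path hits a compact set if and only if it hits the open $1/n$--neighbourhood of that set for every $n$. Hence the inequality holds for compact sets, and then for closed sets by taking increasing unions.\qed

\subsection{Proof of parts (A) and (B) of Theorem~\ref{theorem.sde}}
For each $T\geq0$,
\[
X(t)-\Psi(t)\int_T^t\Psi(s)^{-1}\sigma(s)\,dB(s)=\Psi(t)\Psi(T)^{-1}X(T)\to0\quad\text{as }t\to\infty.
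\]
So $\LS(X)$ does not depend on $\xi$, and is determined by the increments of $B$ after time $T$. Call an open ball \emph{rational} if its centre and radius are rational. By Kolmogorov's zero--one law, $\LS(X)$ meets a given rational ball with probability zero or one. A closed set is determined by the rational balls which it meets, so $\LS(X)$ is a.s. equal to a deterministic set $L_\sigma$. Taking $\xi=0$ shows that $L_\sigma$ is symmetric and that $L_{c\sigma}=cL_\sigma$ for $c>0$.

Suppose that \eqref{eq.order} holds, and let $O$ be an open ball whose closure is disjoint from $L_\sigma$. The probability that $X$ hits $(n,\infty)\times O$ tends to zero as $n\to\infty$. By Theorem~\ref{theorem.compare} the same is true of $\tilde X$, so $O$ is disjoint from $L_{\tilde\sigma}$. Hence $L_{\tilde\sigma}\subseteq L_\sigma$.

The choice $\tilde\sigma=\kappa\sigma$ gives $\kappa L_\sigma\subseteq L_\sigma$ for all $\kappa\in(0,1)$. As $L_\sigma$ is closed, this proves (A). For (B), apply the inclusion to the pair $c_1\sigma,\tilde\sigma$ and to the pair $\tilde\sigma,c_2\sigma$, with any $\kappa<c_1/c_2$. Part (C) is proved in Section~\ref{sec.partC}.\qed

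\section{Proof of Theorem~\ref{theorem.gauss}}

Limit sets are closed, and $L$ is symmetric because $-X$ has the same law as $X$. Let $\mu$ be this law, a measure on $C([0,\infty);\R^d)$. Define
\[
(T_\theta F)(x)=\int F\bigl(\theta x+\sqrt{1-\theta^2}\,y\bigr)\,\mu(dy),\quad0\leq\theta\leq1.
\]
Then $(T_{e^{-u}})_{u\geq0}$ is the Ornstein--Uhlenbeck semigroup of $\mu$. It is a strongly continuous semigroup of self--adjoint Markov operators on $L^2(\mu)$. For any such semigroup, Stein's maximal theorem \cite[Chapter III, Section 3]{Stein} states that the maximal function is bounded on $L^2$. Thus
\begin{equation}\label{eq.stein}
\Bigl\|\sup_{\theta\in\mathbb{Q}\cap(0,1)}|T_\theta F|\Bigr\|_2\leq C\|F\|_2
\end{equation}
with an absolute constant $C$.

Let $O$ be a rational ball whose closure is disjoint from $L$. Let $F_n$ be the indicator of the set of paths which are in $O$ at some time $t\geq n$. Then $F_n$ decreases to zero $\mu$--a.e., and by \eqref{eq.stein} so does its maximal function. Write $\mathcal{N}(z,Q)$ for the normal law with mean $z$ and covariance $Q$. For $t\geq n$,
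\[
\mathcal{N}\bigl(\theta x(t),(1-\theta^2)\Gamma(t)\bigr)(O)\leq(T_\theta F_n)(x),
\]
and the lefthand side is lower semicontinuous in $\theta$. There are countably many balls $O$. We can therefore fix one path $x$ such that $\LS(x)=L$ and, for all of these balls,
\[
\lim_{t\to\infty}\ \sup_{0\leq\theta\leq1}\mathcal{N}\bigl(\theta x(t),(1-\theta^2)\Gamma(t)\bigr)(O)=0.
\]
Any weak limit of these normal laws as $t\to\infty$ gives zero mass to each $O$, and so is supported in $L$. In other words, if $t_n\to\infty$ and $\theta_n\in[0,1]$, then
\begin{equation}\label{eq.support}
\theta_nx(t_n)\to z\ \text{ and }\ (1-\theta_n^2)\Gamma(t_n)\to Q\quad\text{imply}\quad z+\operatorname{range}Q\subseteq L.
\end{equation}

Let $y\in L$, and choose $t_n\to\infty$ with $x(t_n)\to y$. After passing to a subsequence, either $\Gamma(t_n)$ converges, or $\|\Gamma(t_n)\|\to\infty$ and $\Gamma(t_n)/\|\Gamma(t_n)\|\to Q\neq0$. In the first case, \eqref{eq.support} with $\theta_n$ constant shows that $[0,y]\subseteq L$. In the second, take $1-\theta_n^2=1/\|\Gamma(t_n)\|$. Then $y+\operatorname{range}Q\subseteq L$, so $y$ lies on a line contained in $L$.

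In part (B) only the second case can occur. In part (A) only the first can occur, and \eqref{eq.support} with $\theta_n=0$ shows that $0\in L$. In part (C), the continuity of $\Gamma$ gives $c>0$ and $t_n\to\infty$ with $\|\Gamma(t_n)\|=c$. Along a subsequence, \eqref{eq.support} with $\theta_n=0$ then shows that $L$ contains a line through the origin. This line lies in the star--shaped set $\{y:[0,y]\subseteq L\}$, and every point of $L$ outside that set is on a line in $L$.

Finally, under the condition on the eigenvalues, $Q$ is invertible in the second case. If that case ever occurs, then $L=\R^d$. This proves the last assertion.\qed

\section{Proofs of Theorem~\ref{theorem.volterra} and Part (C) of Theorem~\ref{theorem.sde}}

We first construct a Gaussian curve which sweeps along a prescribed line and its negative, and otherwise stays far from the origin. We then choose a kernel whose resolvent can reproduce every such curve.

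\subsection{Intervals with Gaussian endpoints}
We use the following theorem of Davies \cite{Davies}: \emph{every plane set of finite Lebesgue measure is contained in a union of full lines which has the same Lebesgue measure.} The next lemma is a Gaussian counterpart of Falconer's construction of sets with prescribed projections \cite{Falconer}.

\begin{lemma}\label{lemma.intervals}
Let $\epsilon,\delta\in(0,1)$. There are finitely many centred, jointly normal variables $\alpha_j,\beta_j$, and a standard normal variable $\eta$ independent of them, such that the events
\[
\{\eta\text{ lies strictly between $\alpha_j$ and $\beta_j$ for some $j$}\}\quad\text{and}\quad\{\,\bigl||\eta|-1\bigr|<\epsilon\}
\]
have a symmetric difference of probability less than $\delta$.
\end{lemma}

\begin{proof}
Let $n\geq3$. All half--spaces of $\R^n$ below are open and have the origin on their boundary. Call the intersection of two half--spaces a \emph{wedge}. Let $\mathcal{W}$ be the class of Borel sets which can be approximated arbitrarily well in $\gamma_n$--measure by finite unions of wedges.

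We claim that every set $\{\ell_1>0,\ell_2>0,\ell_3>0\}$, with nonzero linear forms $\ell_i$, is in $\mathcal{W}$. By approximation we may suppose the forms to be linearly independent. Put $\ell=\ell_1+\ell_2+\ell_3$, and define $\pi=(\ell_1/\ell,\ell_2/\ell)$ on $\{\ell>0\}$. The image $\nu$ of $\gamma_n$ under $\pi$ is a finite absolutely continuous measure on $\R^2$. Up to a null set, our set is $\pi^{-1}(K)$ for a closed triangle $K$.

By Davies' theorem, there is a family of lines which covers $K$ and lies in an open set $O$ with $\nu(O\setminus K)$ as small as we please. Take a closed disc whose complement also has small $\nu$--measure. Each of the lines lies in an open strip whose intersection with the disc is contained in $O$. Finitely many of these strips cover $K$, and their union approximates $K$ in $\nu$--measure. The inverse image under $\pi$ of the strip $\{a<c_1y_1+c_2y_2<b\}$ is
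\[
\{a\ell<c_1\ell_1+c_2\ell_2<b\ell\},
\]
since these two inequalities force $\ell>0$. This is a wedge, and the claim follows.

By the claim, $\mathcal{W}$ is closed under intersection with half--spaces. It therefore contains all finite intersections of half--spaces, and all countable unions of these. Hence it contains every open cone which omits the origin.

Now let $n=N+1$, and write points as $y=(\eta,G)\in\R\times\R^N$. By the law of large numbers, the open cone $\{G\neq0,\ |\sqrt N\eta/\|G\|-1|<\epsilon\}$ differs from $\{|\eta-1|<\epsilon\}$ by a set whose measure tends to zero as $N\to\infty$. Fix a large $N$, approximate this cone by a finite union of wedges, and adjoin their negatives. We find that $\{||\eta|-1|<\epsilon\}$ is within measure $\delta/2$ of a finite union of sets
\[
V(p,q)=\{y:(p\cdot y)(q\cdot y)<0\},\quad p,q\in\R^{N+1}\setminus\{0\}.
\]
After a small perturbation, $p$ and $q$ are linearly independent and their $\eta$--coordinates $p_0,q_0$ are nonzero. Up to a null set, $V(p,q)$ consists of those $y$ which are orthogonal to some point of the segment $[p,q]$. If $p_0q_0<0$, we delete from the segment a short piece around the point whose $\eta$--coordinate is zero. This loses arbitrarily little measure and leaves two segments. We may thus assume that $p_0q_0>0$ for every pair. Dividing $p$ by $p_0$ and $q$ by $q_0$, we get $V(p,q)=\{(\eta-\alpha)(\eta-\beta)<0\}$, where $\alpha$ and $\beta$ are linear in $G$.
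\end{proof}

\subsection{Patterns}
Let $d\geq2$, and let $L\subseteq\R^d$ be closed and symmetric. For $\delta\in(0,1)$ define the open set
\[
L^\delta=\{y:\operatorname{dist}(y,L)<\delta\}\cup\{y:\|y\|>1/\delta\}.
\]
A \emph{pattern} is a process
\begin{equation}\label{eq.pattern}
P(u)=\sum_{i=1}^N\psi_i(u)g_iv_i,\quad0\leq u\leq1,
\end{equation}
where the $\psi_i$ are continuous real functions, the $v_i$ are vectors in $\R^d$, and the $g_i$ are independent standard normal variables.

\begin{lemma}\label{lemma.pattern}
Let $x$ lie on a line contained in $L$, and let $\delta\in(0,1)$. There is a pattern $P$ such that, with probability greater than $1-\delta$, all of the following hold:
\begin{itemize}
\item[(a)] $P(u)\in L^\delta$ for all $u\in[0,1]$;
\item[(b)] $\|P(u)-x\|<\delta$ for some $u\in[0,1]$;
\item[(c)] the first two components of $P(0)$ and of $P(1)$ exceed $1/\delta$ in modulus.
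\end{itemize}
\end{lemma}

\begin{proof}
Let the line be $x+\R v$, so that $-x+\R v$ also lies in $L$. Choose $\epsilon\in(0,1)$ with $\epsilon\|x\|<\delta$. Choose $n$ so that, with probability greater than $1-\delta/4$, one of $n$ independent standard normal variables lies in $(1-\epsilon,1+\epsilon)$. Take $n$ independent copies of the family in Lemma~\ref{lemma.intervals}, with error $\delta/(4n)$. For each copy and each $j$, consider the \emph{sweep}
\[
u\mapsto\eta x+\Lambda\bigl(\eta-(1-u)\alpha_j-u\beta_j\bigr)v,\quad0\leq u\leq1.
\]
It has the form \eqref{eq.pattern}: the variable $\eta$ carries the vector $x+\Lambda v$, and the independent variables from which the $\alpha_j,\beta_j$ are formed carry the vector $v$. These vectors do not depend on $j$.

If $\eta$ lies between $\alpha_j$ and $\beta_j$, the sweep passes through $\eta x$ and stays on the line $\eta x+\R v$. Outside an event of probability less than $\delta/2$, all such sweeps therefore lie in $L^\delta$, and one of them satisfies (b). Almost surely, every other sweep tends uniformly to infinity as $\Lambda\to\infty$.

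Choose a vector $w$ which is not parallel to $v$ and whose first two components are nonzero. Since $\eta\neq\alpha_j,\beta_j$ a.s., the lines parallel to $w$ through the endpoints of all the sweeps also recede to infinity as $\Lambda\to\infty$. Fix $\Lambda$ so large that, with probability greater than $1-3\delta/4$, property (b) holds and all the sweeps and all these lines lie in $L^\delta$.

It remains to join the sweeps. Let $g$ be a new independent standard normal variable. From the end $y$ of one sweep to the start $y'$ of the next, follow the polygonal path with vertices $y$, $y+\Lambda'gw$, $y'+\Lambda'gw$, $y'$. Before the first sweep use only the last edge of such a path, and after the last sweep use only the first edge. The first and last edges lie on the lines just considered. As $\Lambda'\to\infty$, the middle edges tend uniformly to infinity a.s., and (c) eventually holds. Taking $\Lambda'$ large and reparametrising by $[0,1]$ gives the required pattern.
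\end{proof}

\subsection{The kernel}
Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,9]$, positive on $[0,10)$ and zero on $[10,\infty)$. For large $T$ put
\[
\rho(t)=e^{-t}\chi(t/T)+\rho_1(t),
\]
where $\rho_1$ is defined as follows. There are countably many finite lists of polynomials with rational coefficients. Assign to them disjoint open subintervals of $(12T,13T)$. Inside the interval of a list $\psi_1,\ldots,\psi_N$, choose $N$ disjoint closed intervals of equal length less than $T/2$. Take a smooth function, compactly supported in the interval of the list, which on the $i$--th closed interval is $\psi_i|_{[0,1]}$ after an increasing affine change of variable. Let $\rho_1$ be the sum of positive multiples of these functions. We choose the multiples so small that $\rho_1$ is smooth, $|\rho_1|\leq1$, and the $C^2$ norm of $\rho_1$ is as small as we please.

The function $b=\rho'+\rho$ is smooth and supported in $[9T,13T]$. By taking $T$ large and then $\rho_1$ small, we make the $L^1$ norms of $b$ and $b'$ arbitrarily small. Define
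\[
k=\sum_{n\geq0}(b'+b)\ast(-b)^{\ast n},\qquad\text{so that}\qquad k+k\ast b=b'+b.
\]
The series is locally finite, so $k$ is smooth, and its $L^1$ norm can be made less than $\epsilon$. It decays exponentially, because $\int_0^\infty e^{at}|b(t)|\,dt<1$ for some $a>0$. The function $f=k\ast\rho$ obeys $f'+f=k+k\ast b=b'+b$ and $f(0)=0=b(0)$. Hence $f=b$, that is,
\[
\rho'=-\rho+k\ast\rho,\qquad\rho(0)=1.
\]
So $\rho$ is the resolvent of \eqref{eq.volterra}, and by variation of constants
\begin{equation}\label{eq.voc}
X(t)=\rho(t)\xi+\int_0^t\rho(t-s)\sigma(s)\,dB(s).
\end{equation}
This proves part (A) of Theorem~\ref{theorem.volterra}, and shows that in part (B) we may take $\xi=0$.

From now on we measure time in units of $T$. By Brownian scaling, this does not alter the form of \eqref{eq.voc}. We then have $\rho(0)=1$, $|\rho|\leq1$, and
\begin{equation}\label{eq.rhosupport}
\rho>0\text{ on }[0,10),\qquad\rho=0\text{ on }[10,12]\cup[13,\infty).
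\end{equation}
Moreover, given $\psi_1,\ldots,\psi_N\in C([0,1];\R)$ and $\epsilon'>0$, there are $c>0$, $l\in(0,1/2)$ and distinct $z_1,\ldots,z_N\in(12,13)$ with
\begin{equation}\label{eq.universal}
|c^{-1}\rho(z_i+lu)-\psi_i(u)|<\epsilon',\quad0\leq u\leq1,\quad i=1,\ldots,N.
\end{equation}

\subsection{Pulses}
A \emph{pulse} at time $s$, with width $h\leq1/4$ and vector $v\in\R^d$, is a function $\beta v$, where $\beta$ is smooth, supported in $[s-h,s]$, and $\int\beta^2=1$. Our $\sigma$ will be a locally finite sum of pulses with disjoint supports. The contribution of a pulse to \eqref{eq.voc} is its \emph{response} $y(t)v$. With $M(t)=\int_0^t\beta\,dB$, integration by parts gives
\[
y(t)=M(t)+\int_0^t\rho'(t-u)M(u)\,du.
\]
Put $g=M(s)$ and $M^\ast=\max_t|M(t)|$. The pair $(g,M^\ast)$ has the law of $(B(1),\max_{[0,1]}|B|)$, and different pulses give independent pairs. With $c_\rho=\max|\rho'|$, we obtain
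\begin{equation}\label{eq.pulse}
|y(t)-\rho(t-s)g|\leq c_\rho hM^\ast\quad(t\geq s),\qquad|y(t)|\leq(1+c_\rho h)M^\ast\quad(t\geq0).
\end{equation}
By \eqref{eq.rhosupport},
\begin{equation}\label{eq.silent}
y(t)=0\quad\text{if }t\leq s-h,\quad\text{if }s+10\leq t\leq s+11,\quad\text{or if }t\geq s+13.
\end{equation}
Pulses will be used in three ways.

\emph{Segments.} Suppose that $[-x,x]\subseteq L$. Take $n$ pulses, $14$ time units apart, each with width $1/n$ and vector $x/\sqrt{2\log n}$. Their total response is $\mu(t)x$ for a scalar process $\mu$. The maxima of the $n$ variables $g$ and of the $n$ variables $M^\ast$ are both $(1+o(1))\sqrt{2\log n}$ in probability. By \eqref{eq.pulse}, $\max\mu$ and $\max|\mu|$ both tend to $1$ in probability. So for large $n$, with probability greater than $1-\delta$, the response stays within $\delta$ of $L$ and comes within $\delta$ of $x$. This is a standard device; compare \cite{Davydov}.

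\emph{Masks.} Suppose that finitely many pulses have been chosen. Let $s$ be a time outside their supports, and let $J\subseteq[s,s+10)$ be a compact interval. Add a pulse at time $s$ with vector $\Lambda e_i$. If its width is small, then $\min_J|y|>0$ with probability greater than $1-\delta/2$, by \eqref{eq.rhosupport} and \eqref{eq.pulse}. If $\Lambda$ is then taken large, the $i$--th component of the total response exceeds $1/\delta$ in modulus throughout $J$, with probability greater than $1-\delta$. We say that the new pulse \emph{masks $J$ in component $i$}.

\emph{Patterns.} Take a pattern \eqref{eq.pattern} from Lemma~\ref{lemma.pattern}, and choose $c$, $l$ and the $z_i$ as in \eqref{eq.universal}. Given $t_0\geq16$, place pulses with vectors $v_i/c$ at the times $t_0-z_i$, with supports in $(t_0-13,t_0-12)$. By \eqref{eq.pulse}, as the widths tend to zero, their total response at time $t_0+lu$ converges in law in $C([0,1];\R^d)$ to $\sum_ic^{-1}\rho(z_i+lu)g_iv_i$. Conditions (a)--(c) of Lemma~\ref{lemma.pattern} define an open set of paths. So if $\epsilon'$ and then the widths are small enough, the response on $[t_0,t_0+l]$ satisfies them with probability greater than $1-\delta$.

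\subsection{Proof of part (B) of Theorem~\ref{theorem.volterra}}
If $L\neq\emptyset$, choose a sequence $(x_n)$ in $L$ every tail of which is dense in $L$. We build $\sigma$ in successive rounds, and in round $n$ we take $\delta=2^{-n}$. We arrange that, except with probability at most $6\delta$, the solution stays in $L^\delta$ during round $n$ and comes within $\delta$ of $x_n$. The second requirement is dropped if $L=\emptyset$. The Borel--Cantelli lemma then gives $\LS(X)=L$ a.s.

\emph{Star--shaped sets.} Round $n$ is the segment construction for $x_n$. It begins when the response to the previous round has ended.

\emph{Ruled sets.} Round $n$ occupies $[25n-15,25n+10]$. We describe it with times measured from $t_0=25n$.

First place the pulses which reproduce, on $[0,l]$, the pattern of Lemma~\ref{lemma.pattern} for $x_n$. If $L=\emptyset$, use instead the constant pattern $\Lambda g(e_1+e_2)$ with $\Lambda$ large, which has properties (a) and (c). By (c) and continuity, we can choose $h\in(0,1/4)$ so that, with a further loss of probability at most $\delta$, the response to these pulses has first component exceeding $1/\delta$ in modulus on $[-h,0]$, and second component exceeding $1/\delta$ in modulus on $[l,l+h]$.

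Now add four masks, in the order shown. The third has width less than $h$.
\[
\begin{array}{c|c|c|c}
\text{mask}&\text{time of pulse}&\text{component}&\text{interval masked}\\\hline
1&-15&1&[-15,-10]\\
2&-10&2&[-10,-h]\\
3&l+h&1&[l+h,5]\\
4&5&2&[5,10]
\end{array}
\]
No pulse chosen later, in this round or another, disturbs a mask: each such pulse either acts in the other component or begins after the masked interval has ended.

It remains to examine $[-h,l+h]$. By \eqref{eq.silent}, the responses to all earlier rounds and to mask 1 have ended by time $-2$. Mask 4 and the later rounds have not begun. Mask 2 acts only in the second component, and its response vanishes on $[0,1]$. Mask 3 acts only in the first component, and its response vanishes up to time $l$. Hence $X$ agrees with the response to the pattern pulses on $[0,l]$. It agrees with that response in the first component on $[-h,0]$, and in the second component on $[l,l+h]$. Thus the round has the required properties.

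\emph{The remaining sets.} Suppose that $L$ has the form in part (C) of Theorem~\ref{theorem.gauss}. Since $k$ is scalar, we may rotate coordinates so that $\R e_1\subseteq L$. We begin each round after the response to the previous one has ended. If $[-x_n,x_n]\subseteq L$, we use the segment construction. Otherwise $x_n$ lies on a line in $L$, and we use the round for ruled sets with mask 4 omitted. On $[-15,5]$ the argument is unchanged. Before time $-15$ only mask 1 contributes. After time $5$ only mask 3 contributes, by \eqref{eq.silent}. At these times $X(t)\in\R e_1\subseteq L$, and the proof is complete.\qed

\subsection{Proof of part (C) of Theorem~\ref{theorem.sde}}\label{sec.partC}
Now \eqref{eq.voc} holds with $\rho(t)=e^{-t}$, and \eqref{eq.pulse} remains valid. For a star--shaped $L$, in any dimension, use the segment construction for $x_1,x_2,\ldots$ as above, but lengthen the gaps. After the $i$--th pulse of the whole construction, wait until its response has norm at most $2^{-i}$ with probability at least $1-2^{-i}$, and only then begin the next pulse. These residual responses decay exponentially, so by the Borel--Cantelli lemma their sum tends to zero a.s. They do not affect the limit set, which is therefore $L$.

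For the empty set, let $d\geq2$. Place a pulse at each time $n\geq1$ which masks $[n,n+1]$ with $\delta=2^{-n}$, in components $1$ and $2$ alternately. Then $\|X(t)\|\to\infty$ a.s.\qed

\begin{thebibliography}{99}

\bibitem{ACR}
J. A. D. Appleby, J. Cheng and A. Rodkina, Classification of the asymptotic behaviour of globally stable linear differential equations with respect to state--independent stochastic perturbations, arXiv:1310.2345, 2013.

\bibitem{AR}
J. A. D. Appleby and M. Riedle, Almost sure asymptotic stability of stochastic Volterra integro--differential equations with fading perturbations, \emph{Stoch. Anal. Appl.} 24 (2006), 813--826.

\bibitem{BPP}
I. Benjamini, R. Pemantle and Y. Peres, Martin capacity for Markov chains, \emph{Ann. Probab.} 23 (1995), 1332--1346.

\bibitem{CK}
R. Carmona and N. K\^ono, Convergence en loi et lois du logarithme it\'er\'e pour les vecteurs gaussiens, \emph{Z. Wahrsch. Verw. Gebiete} 36 (1976), 241--267.

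\bibitem{CW}
T. Chan and D. Williams, An ``excursion'' approach to an annealing problem, \emph{Math. Proc. Cambridge Philos. Soc.} 105 (1989), 169--176.

\bibitem{Cox}
D. D. Cox, On the existence of natural rate of escape functions for infinite dimensional Brownian motions, \emph{Ann. Probab.} 10 (1982), 623--638.

\bibitem{Davies}
R. O. Davies, On accessibility of plane sets and differentiation of functions of two real variables, \emph{Proc. Cambridge Philos. Soc.} 48 (1952), 215--232.

\bibitem{Davydov}
Y. Davydov, A counter--example linked to Gaussian convex hulls, arXiv:2604.09092, 2026.

\bibitem{DE}
A. Dvoretzky and P. Erd\H{o}s, Some problems on random walk in space, \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 1951, 353--367.

\bibitem{EK}
U. Einmahl and J. Kuelbs, Cluster sets for partial sums and partial sum processes, \emph{Ann. Probab.} 42 (2014), 1121--1160.

\bibitem{KBE}
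K. B. Erickson, Rates of escape of infinite dimensional Brownian motion, \emph{Ann. Probab.} 8 (1980), 325--338.

\bibitem{RVE}
R. V. Erickson, Constant coefficient linear differential equations driven by white noise, \emph{Ann. Math. Statist.} 42 (1971), 820--823.

\bibitem{Falconer}
K. J. Falconer, Sets with prescribed projections and Nikodym sets, \emph{Proc. London Math. Soc.} (3) 53 (1986), 48--64.

\bibitem{FS}
P. J. Fitzsimmons and T. S. Salisbury, Capacity and energy for multiparameter Markov processes, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 25 (1989), 325--350.

\bibitem{Gar}
N. Garofalo, Wiener's criterion for generalized Kolmogorov equations, arXiv:2611.35592, 2026.

\bibitem{Janson}
S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{Lan}
E. Lanconelli, Sul problema di Dirichlet per equazioni paraboliche del secondo ordine a coefficienti discontinui, \emph{Ann. Mat. Pura Appl.} (4) 106 (1975), 11--38.

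\bibitem{LTU}
E. Lanconelli, G. Tralli and F. Uguzzoni, Wiener--type tests from a two--sided Gaussian bound, arXiv:1504.00519, 2015.

\bibitem{LZ}
T. J. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, \emph{Ast\'erisque} 157--158 (1988), 249--271.

\bibitem{Pierre}
M. Pierre, Parabolic capacity and Sobolev spaces, \emph{SIAM J. Math. Anal.} 14 (1983), 522--533.

\bibitem{Rota}
G.-C. Rota, An ``Alternierende Verfahren'' for general positive operators, \emph{Bull. Amer. Math. Soc.} 68 (1962), 95--102.

\bibitem{Stein}
E. M. Stein, \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}, Annals of Mathematics Studies 63, Princeton University Press, 1970.

\end{thebibliography}

\end{document}
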